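\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Neu}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Computational Threshold for Learning\\ Tanh Networks of Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of agnostically learning $\ell^1$-regularized $\tanh$ networks depends on their depth and norms. For arbitrary layerwise norm bounds we give an explicit number $\Delta$ such that a kernel method reaches accuracy $\e$ in dimension $d$ in time $d\,(4/\e)^{O(1+\Delta)}$. For large $\Delta$ and small $\e$, statistical query algorithms have complexity $(1/\e)^{\Omega(\Delta)}$. For networks of unbounded depth and width whose hidden weights have $\ell^1$ norm at most $a$ per neuron, a sharp threshold occurs at $a=1$. Below it, learning is fully polynomial, with optimal exponent of order $(1-a)^{-3/2}$. At it, every fixed accuracy is reachable in time linear in $d$, but the query complexity is exponential in a power of $1/\e$. Just above it, the best accuracy reachable in polynomial time has order $\sqrt{a-1}$, provided that one-way functions exist.
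\end{abstract}

\section{Introduction}

Bounding the weights of a neural network is a classical way to make it generalize regardless of its number of neurons \cite{bartlett,nts}, and under suitable constraints the depth disappears from the sample complexity as well \cite{grs}. Much less is known about running time. Networks with large weights are hard to learn already with one hidden layer \cite{ks}. For small weights there are algorithms, but their guarantees deteriorate very quickly with the depth.

To be specific, consider a feedforward network on the Euclidean unit ball of $\R^d$ in which every neuron computes
\begin{equation}\label{eq:neuron}
\tanh\Big(b+\langle u,x\rangle+\sum_j w_jh_j(x)\Big),
\qquad b\in\R,\quad \|u\|_2\le1,\quad \sum_j|w_j|\le a,
\end{equation}
from the input $x$ and earlier neurons $h_j$. The output is a linear combination of neurons with coefficients of $\ell^1$ norm at most one. We call $a$ the \emph{gain}, and write $\F(a)$ for the class of all such networks, of any depth and width. Given samples from an arbitrary distribution, a learner must return some predictor whose error exceeds that of the best network by at most $\e$.

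Shalev-Shwartz, Shamir and Sridharan \cite{sss} solved this problem for a single sigmoidal neuron by a kernel method. Livni, Shalev-Shwartz and Shamir \cite{lss} approximated deeper $\ell^1$-bounded sigmoid networks by polynomial networks. Zhang, Lee and Jordan \cite{zlj} obtained polynomial time at constant depth $L$ for entire activations such as the error function, with a constant that is a tower of exponentials whose height grows with $L$. Their result does not cover $\tanh$, which has poles. For the logistic sigmoid, and hence for $\tanh$, Goel, Kanade, Klivans and Thaler \cite{gkkt} obtained a running time whose logarithm grows like $(\log(1/\e))^L$. Further results assume eigenvalue decay \cite{gk17}, two nonlinear layers and a well-specified model \cite{gk19}, or random weights \cite{dsv}. This leaves the following question: what is the true cost of learning as a function of the depth and the norms, and for which gains does efficient learning survive at unbounded depth?

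The approximation arguments of \cite{lss,gkkt} replace the activation by a polynomial in each layer. Degrees multiply under composition, so even a cubic replacement gives degree $3^L$, however small the gain. Locating a threshold requires an argument that does not lose even a constant factor per layer.

We obtain one by evaluating the network on matrices. Let $G$ be the Gram matrix of a fixed kernel, and conjugate the operator of multiplication by a neuron with a small power $G^\theta$. The result is no longer Hermitian. We show that its anti-Hermitian part obeys a scalar recursion, in which a linear layer contributes its $\ell^1$ norm and an activation contributes the map $y\mapsto\tan y$. As long as this recursion stays bounded, the network is well approximated in the space of the kernel. The same recursion describes a chain with one $\tanh$ neuron per layer on the imaginary axis, and we show that this chain is already as hard to learn as the entire class.

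The following theorem summarizes the consequences for unbounded depth. The complexity of a statistical query (SQ) algorithm with $q$ queries of tolerance $\tau$ is $q/\tau^2$.

\begin{theorem}[The threshold at gain one]\label{thm:threshold}
There are absolute constants $c,C>0$ such that the following hold for $\e\in(0,1]$.
\begin{enumerate}
\item If $a<1$, then $\F(a)$ can be learned to accuracy $\e$ in time $d\,(4/\e)^{C(1-a)^{-3/2}}$. For $a$ sufficiently close to one, $\e$ sufficiently small in terms of $a$, and $d$ sufficiently large, every SQ algorithm has complexity at least $(1/\e)^{c(1-a)^{-3/2}}$.
\item The class $\F(1)$ can be learned to accuracy $\e$ in time $d\,(4/\e)^{C\e^{-3}}$. For $\e$ sufficiently small and $d$ sufficiently large, every SQ algorithm has complexity at least $\exp(\e^{-c})$.
\item If $a>1$, then the time bound of item~2 holds for $\F(a)$ whenever $\e\ge12\sqrt{a-1}$. If one-way functions exist and $\e<\sqrt{1-a^{-2}}$ is fixed, then no algorithm reaches accuracy $\e$ in time polynomial in $d$ and the number of neurons, even with noiseless labels.
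\end{enumerate}
\end{theorem}

The underlying result, Theorem~\ref{thm:main}, identifies the exponent of $1/\e$ up to an absolute factor for arbitrary layerwise norm bounds. For strictly layered networks with $L$ hidden layers and gain $a$, the architecture studied in \cite{zlj,gkkt}, this exponent is
\[
\Delta=\big(1+a^2+\dots+a^{2(L-1)}\big)^{1/2}.
\]
Thus, for fixed $a>1$, the factor $(\log(1/\e))^L$ in \cite{gkkt} is replaced by a single logarithm times $a^L$, and the base $a$ is optimal. At inverse polylogarithmic accuracy, polynomial complexity ends at depth $(1+o(1))\log_a\ln d$; see Corollary~\ref{cor:depth}.

\section{Preliminaries}

\subsection{Notation}

Let $\Ball$ be the closed Euclidean unit ball of $\R^d$. For a complex square matrix $Z$, we write $\|Z\|$ for its operator norm and $\im Z=(Z-Z^*)/(2i)$, which is Hermitian. For symmetric matrices, $\succeq$ is the semidefinite order. For power series with nonnegative coefficients and no constant term, $P\gg Q$ means that every coefficient of $P$ is at least the corresponding coefficient of $Q$. This order is preserved by sums and compositions.

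\subsection{Learning algorithms}

For a distribution of $(x,y)\in\Ball\times[-1,1]$, let $\err(h)=\E|h(x)-y|$. Clipping $h$ to $[-1,1]$ does not increase its error, so in lower bounds we assume that hypotheses take values in $[-1,1]$. If $y\in\{\pm1\}$, then $\err(h)=1-\E[yh(x)]$.

\begin{definition}[Agnostic learning]
An algorithm \emph{learns} a class $\F$ to accuracy $\e$ if, for every distribution, with probability at least $2/3$ it returns a function $h$ with $\err(h)\le\inf_{f\in\F}\err(f)+\e$. We do not require $h\in\F$. The running time includes one evaluation of $h$.
\end{definition}

Our upper bounds count arithmetic operations. Cryptographic statements refer to the usual bit model.

\begin{definition}[Statistical queries \cite{kearns}]
An SQ algorithm with tolerance $\tau$ receives no samples. It adaptively chooses functions $\psi\colon\Ball\times[-1,1]\to[-1,1]$ and receives, for each, an arbitrary number within $\tau$ of $\E\psi(x,y)$. It may be randomized.
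\end{definition}

\subsection{The kernel}

We use the kernel of \cite{sss},
\[
K(x,x')=\frac1{1-\langle x,x'\rangle/2}=\sum_{k\ge0}2^{-k}\langle x,x'\rangle^k,
\]
with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|_K$. On $\Ball$ we have $K(x,x)\le2$. Since $\mathcal H$ contains all polynomials, Gram matrices of distinct points are positive definite.

\subsection{Neural network classes}

\begin{definition}[Networks with a norm budget]
A \emph{budget} consists of a depth $L$ and numbers $a_\ell>0$ and $B_\ell\ge0$ for $1\le\ell\le L$, with $B_1>0$. Let $\Neu_0=\{0\}$, and let $\Neu_\ell$ consist of all functions
\[
\tanh\Big(b+\langle u,x\rangle+\sum_jw_jh_j(x)\Big),
\qquad b\in\R,\quad\|u\|_2\le B_\ell,\quad\sum_j|w_j|\le a_\ell,\quad h_j\in\Neu_{\ell-1}.
\]
The class $\F$ of the budget consists of all $\sum_jc_jh_j$ with $h_j\in\Neu_1\cup\dots\cup\Neu_L$ and $\sum_j|c_j|\le1$. All sums are finite, of arbitrary length.
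\end{definition}

Two budgets with $a_\ell=a$ are of particular interest. The \emph{layered} budget has $B_1=1$ and $B_\ell=0$ for $\ell>1$. The \emph{dense} budget has $B_\ell=1$ for all $\ell$. In the dense case $\Neu_{\ell-1}\subset\Neu_\ell$ by induction, so arbitrary skip connections are included, and the union of the classes over $L$ is $\F(a)$.

Table~\ref{tab} defines the quantities attached to a budget. Note that $0<S_\ell\le\Delta_\ell$ for $\ell\ge1$, so $0<A\le1$. They have a simple meaning: $g_\ell$ is odd and $S_\ell$-Lipschitz, and $g_\ell(t)=S_\ell\,(t-\Delta_\ell^2t^3/3+\cdots)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Quantity}&\textbf{Definition}\\
\midrule
chain $g_\ell$&$g_0=0,\qquad g_\ell(t)=\tanh\big(B_\ell t+a_\ell g_{\ell-1}(t)\big)$\\
slope $S_\ell$&$S_0=0,\qquad S_\ell=B_\ell+a_\ell S_{\ell-1}$\\
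inherited fraction $p_\ell$&$p_\ell=a_\ell S_{\ell-1}/S_\ell\in[0,1]$\\
sharpness $\Delta_\ell$&$\Delta_0=0,\qquad\Delta_\ell=(p_\ell\Delta_{\ell-1}^2+S_\ell^2)^{1/2}$\\
exponent $\Delta$&$\Delta=\max_{\ell\le L}\Delta_\ell$, with $\ell_\star$ the last index attaining it\\
amplitude $A$&$A=S_{\ell_\star}/\Delta$\\
\bottomrule
\end{tabular}
\caption{Quantities associated with a budget.}
\label{tab}
\end{table}

\section{Main result}

The next theorem shows that $\Delta$ governs the cost of learning. We have not optimized the numerical constants.

\begin{theorem}[The optimal exponent]\label{thm:main}
Let $\F$ be the class of a budget with exponent $\Delta$ and amplitude $A$, and let $\e\in(0,1]$.
\begin{enumerate}
\item For every $D\ge\max\{1,\Delta\}$, stochastic gradient descent with the kernel $K$ learns $\F$ to accuracy $\e$ from at most $(4/\e)^{16D}$ samples in time $O(d\,(4/\e)^{32D})$. The same algorithm learns the union of all classes with exponent at most $D$.
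\item Suppose that
\begin{equation}\label{eq:regime}
\Delta\ge10^4,\qquad\e\le A^2\Delta^{-24},\qquad d\ge\Delta\ln(1/\e).
\end{equation}
Then every SQ algorithm that learns $\F$ to accuracy $\e$ with $q$ queries of tolerance $\tau$ satisfies
\[
q/\tau^2\ge(1/\e)^{\Delta/3000}.
\]
\item Under \eqref{eq:regime}, there is an integer $n\ge\Delta\ln(1/\e)/1440$ with the following property. Any algorithm that learns $\F$ to accuracy $\e$ in time $T$ yields an algorithm, running in time $\operatorname{poly}(d,T,1/\e)$, that distinguishes uniform examples of an unknown parity on $n$ bits, with noise rate $1/4$, from examples with independent uniform labels.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The complete argument is in Subsection~\ref{sec:complete}. The chain is holomorphic in a strip of width of order $1/\Delta$ (Lemma~\ref{lem:strip}). The estimate behind this fact also holds for matrices (Lemma~\ref{lem:matrix}), and it therefore bounds every network of the class after conjugation by $G^\theta$ with $\theta$ of order $1/\Delta$. Discarding the small eigenvalues of $G$ gives an approximation of kernel norm $(1/\e)^{O(\Delta)}$.

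Conversely, the odd Taylor coefficients of the chain grow geometrically at a rate of order $\Delta$ (Lemma~\ref{lem:coeff}). An integral formula for derivatives converts this into correlation $4\e$ with a parity of about $\Delta\ln(1/\e)$ bits.
\end{proof}

\begin{corollary}[Critical depth]\label{cor:depth}
Fix $a>1$, let $\e=(\ln d)^{-25}$, and consider the layered or the dense budget. If $L\le\log_a\ln d-\log_a\ln\ln d$, then the class can be learned in time polynomial in $d$. If $L\ge\log_a\ln d$, then every SQ algorithm has complexity $d^{\Omega(\ln\ln d)}$.
\end{corollary}

\begin{remark}[The upper bound in the SQ model]
Item~1 has an SQ implementation, so items~1 and~2 match within one model. Append a coordinate to $x$ to obtain a unit vector $\tilde x$. Draw $k\ge0$ with probability $\pi_k=(1-\pi/4)(\pi/4)^k$, draw standard Gaussian vectors $v_1,\dots,v_k$, and let $\phi(x)=\prod_{i\le k}\operatorname{sign}\langle v_i,\tilde x\rangle$. A function of kernel norm at most $R$ has the form $\sum_k2^{-k/2}\langle C_k,\tilde x^{\otimes k}\rangle$ with $\sum_k\|C_k\|_2^2\le R^2$. It equals $\E[\beta\phi(x)]$ for $\beta=\pi_k^{-1}(\pi/4)^{k/2}\langle C_k,v_1\otimes\dots\otimes v_k\rangle$, and $\E\beta^2\le5R^2$. Hence $\operatorname{poly}(R/\e)$ sampled features approximate it to within $\e$ in mean, with coefficients of norm $O(R)$ and probability at least $0.9$. Subgradient descent on these coefficients uses $\operatorname{poly}(R/\e)$ queries of tolerance $1/\operatorname{poly}(R/\e)$.
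\end{remark}

\begin{remark}[Other activations]
The logistic sigmoid equals $(1+\tanh(t/2))/2$, so its threshold is at gain $4$. The proof of item~1 applies to every activation of the form $\sigma(t)=\int_0^\infty\sin(\xi t)\,d\nu(\xi)$ with $\nu\ge0$, $|\sigma|\le1$ on $\R$, and $\int\sinh(\xi y)\,d\nu(\xi)\le\tan y$ for $0\le y<\pi/2$. This includes $\int_0^te^{-v^2}dv$, which up to affine changes is the sigmoidal activation of \cite{zlj}.
\end{remark}

\begin{remark}[Scope of the lower bounds]
The exact order of the exponent is established in the SQ model. For general algorithms, suppose that the running time $2^{O(n/\log n)}$ of \cite{bkw} for noisy parity is optimal. When $\e=\Delta^{-O(1)}$ satisfies \eqref{eq:regime}, item~3 then gives $T\ge2^{\Omega(\Delta)}$ in dimension $\lceil\Delta\ln(1/\e)\rceil$, against the upper bound $2^{O(\Delta\log\Delta)}$. At $a=1$ and unbounded depth, we do not determine the exact power of $1/\e$ in Theorem~\ref{thm:threshold}.
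\end{remark}

Subsection~\ref{sec:chain} studies $\tanh$ and its iterates off the real line. Subsection~\ref{sec:kernel} proves the approximation theorem, and Subsection~\ref{sec:hard} constructs the hard networks. Subsection~\ref{sec:complete} derives the learning results.

\section{Auxiliary results and proofs}

\subsection{Iterated tanh off the real line}\label{sec:chain}

A function with a positive definite derivative has the same Lipschitz constant on Hermitian matrices as on the real line; see the survey \cite{ap}. We need the following complex version of this fact.

\begin{lemma}[Tanh of a matrix]\label{lem:matrix}
Let $Z$ be a diagonalizable matrix with $\|\im Z\|\le y<\pi/2$. Then
\[
\|\im\tanh Z\|\le\tan y,\qquad\|\tanh Z\|\le1+2\tan y.
\]
\end{lemma}

\begin{proof}
Let $d\nu(\xi)=d\xi/\sinh(\pi\xi/2)$ on $(0,\infty)$. We use the classical integral
\[
\tanh z=\int\sin(\xi z)\,d\nu(\xi)\quad(|\im z|<\pi/2),
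\qquad\text{which gives}\qquad
\tan y=\int\sinh(\xi y)\,d\nu(\xi).
\]
An eigenvalue of $Z$ with unit eigenvector $v$ has imaginary part $v^*(\im Z)v\in[-y,y]$. Hence $\tanh Z=\int\sin(\xi Z)\,d\nu(\xi)$.

Write $Z=X+iY$ with $X,Y$ Hermitian. For real $\xi$, the Dyson expansion reads
\[
e^{i\xi(X\pm iY)}=\sum_{k\ge0}(\mp\xi)^k\int e^{i\xi r_0X}\,Y\,e^{i\xi r_1X}\cdots Y\,e^{i\xi r_kX}\,dr_1\cdots dr_k,
\]
where $r_0,\dots,r_k\ge0$ sum to one. The domain has volume $1/k!$ and the exponentials are unitary, so the $k$th term has norm at most $(|\xi|y)^k/k!$. Only odd $k$ contribute to the difference of the two expansions, and thus $\|e^{i\xi Z}-e^{i\xi Z^*}\|\le2\sinh(|\xi|y)$. Since $\sin(\xi Z)^*=\sin(\xi Z^*)$, for $\xi>0$ we obtain
\[
\|\im\sin(\xi Z)\|\le\sinh(\xi y),
\qquad
\|\sin(\xi Z)-\sin(\xi X)\|\le e^{\xi y}-1\le2\sinh(\xi y).
\]
Integrate against $\nu$ and use $\|\tanh X\|\le1$.
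\end{proof}

\begin{lemma}[The imaginary recursion]\label{lem:strip}
Let $0<s\le1/(4\Delta)$, $z_0=0$ and $z_\ell=B_\ell s+a_\ell\tan z_{\ell-1}$. Then for all $\ell\le L$,
\[
0\le z_\ell\le\tan z_\ell\le\tfrac32sS_\ell\le\tfrac38.
\]
\end{lemma}

\begin{proof}
Put $Q_\ell=S_\ell\Delta_\ell^2$, so that $Q_\ell=a_\ell Q_{\ell-1}+S_\ell^3$ and $8s^3Q_\ell\le sS_\ell/2$. It suffices to prove by induction that $z_\ell\in[0,3/8]$ and $\tan z_\ell\le sS_\ell+8s^3Q_\ell$. This is clear for $\ell=0$. If it holds for $\ell-1$, then
\[
0\le z_\ell\le sS_\ell+8s^3a_\ell Q_{\ell-1}\le\tfrac32sS_\ell\le\tfrac38.
\]
As $\tan z\le z+z^3$ on $[0,1]$, we get $\tan z_\ell\le sS_\ell+8s^3a_\ell Q_{\ell-1}+8s^3S_\ell^3$, as required.
\end{proof}

The next lemma shows that $1/\Delta$ is the exact scale on which the chain varies.

\begin{lemma}[Derivatives of the rescaled chain]\label{lem:coeff}
Let $\gamma(t)=A^{-1}g_{\ell_\star}(t/\Delta)$. Then:
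\begin{enumerate}
\item $\gamma$ is odd, $\gamma'$ is a Schwartz function, and $|\gamma'|\le1$ on $\R$;
\item $|\gamma^{(k)}(t)|\le k!\,4^k$ for all $t\in\R$ and $k\ge1$;
\item $|\gamma^{(j)}(0)|\ge j!\,3^{-j}$ for all odd $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1.} We have $g_\ell'=\operatorname{sech}^2(B_\ell t+a_\ell g_{\ell-1})\cdot(B_\ell+a_\ell g_{\ell-1}')$, so $|g_\ell'|\le S_\ell$. Suppose that $g_{\ell-1}'$ is Schwartz. Then both factors are bounded together with all their derivatives. The first is Schwartz if $B_\ell>0$, and the second is Schwartz if $B_\ell=0$. The claim follows by induction, since $A\Delta=S_{\ell_\star}$.

\textbf{2.} Take $s=1/(4\Delta)$. By Lemma~\ref{lem:strip} and the scalar case of Lemma~\ref{lem:matrix}, each $g_\ell$ is holomorphic near the strip $|\im t|\le s$, with $|\im g_\ell|\le\tan z_\ell$ there. Hence $|\im\gamma|\le3/8$ on $|\im t|\le1/4$. Now use, with $r=1/4$, the formula
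\[
\frac{r^k\gamma^{(k)}(t)}{k!}=\frac i\pi\int_0^{2\pi}\im\gamma(t+re^{iv})\,e^{-ikv}\,dv\qquad(k\ge1).
\]

\textbf{3.} For $\mu\ge0$ let
\[
\varphi_\mu(y)=\frac y{\sqrt{1-\mu y^2}}=\sum_{k\ge0}\binom{2k}k\Big(\frac\mu4\Big)^ky^{2k+1}.
\]
The expansion $\tan y=\sum_{m\ge1\text{ odd}}8y/(m^2\pi^2-4y^2)$ shows that, for $k\ge1$, the coefficient of $y^{2k+1}$ in $\tan y$ is at least
\[
\frac8{\pi^2}\Big(\frac4{\pi^2}\Big)^k\ge\frac{3^{-k}}2\ge\binom{2k}k12^{-k}.
\]
The linear coefficients agree, so $\tan\gg\varphi_{1/3}$.

The series $\tilde g_\ell(y)=-ig_\ell(iy)$ satisfy $\tilde g_\ell=\tan(B_\ell y+a_\ell\tilde g_{\ell-1})$. We claim that $\tilde g_\ell\gg S_\ell\varphi_{\Delta_\ell^2/3}$, which is trivial for $\ell=0$. Assume it for $\ell-1$ and put $\mu=\Delta_{\ell-1}^2/3$. Since $p_\ell\ge p_\ell^k$ for $k\ge1$,
\[
B_\ell y+a_\ell\tilde g_{\ell-1}\gg S_\ell\big((1-p_\ell)y+p_\ell\varphi_\mu\big)\gg S_\ell\varphi_{p_\ell\mu}.
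\]
Composing gives $\tilde g_\ell\gg\varphi_{1/3}(S_\ell\varphi_{p_\ell\mu})=S_\ell\varphi_{p_\ell\mu+S_\ell^2/3}$, which proves the claim. After rescaling, $-i\gamma(iy)\gg\varphi_{1/3}(y)$. For $j=2k+1$, the coefficient on the right is $\binom{2k}k12^{-k}\ge6^{-k}\ge3^{-j}$.
\end{proof}

\begin{claim}[Constant gain]\label{cl:values}
For the layered and the dense budget, $\ell_\star=L$. For the layered budget, $S_L=a^{L-1}$ and $\Delta^2=\sum_{i<L}a^{2i}$. For the dense budget, put $\bar a=\max\{1,a\}$, $\alpha=\min\{a,1/a\}$ and $\Lambda_\ell=\sum_{i=0}^{\ell-1}\alpha^i$. Then
\[
\tfrac14\bar a^{L-1}\Lambda_L^{3/2}\le\Delta\le\bar a^{L-1}\Lambda_L^{3/2},\qquad A^2\ge1/\Lambda_L.
\]
\end{claim}

\begin{proof}
In the layered case $p_\ell=1$ for $\ell>1$, and the statements follow. In the dense case $S_\ell=\bar a^{\ell-1}\Lambda_\ell$ and $p_\ell=1-1/S_\ell$ increase with $\ell$, hence so does $\Delta_\ell$, by induction. Solving the recursion gives
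\[
\Delta_L^2=\frac1{S_L}\sum_{\ell=1}^La^{L-\ell}S_\ell^3
=\frac{\bar a^{2(L-1)}}{\Lambda_L}\sum_{\ell=1}^L\alpha^{\kappa(L-\ell)}\Lambda_\ell^3,
\]
where $\kappa=1$ if $a\le1$ and $\kappa=2$ otherwise. The last sum is at most $\Lambda_L^4$. It is at least $\Lambda_L^4/16$, because $\Lambda_\ell\ge\Lambda_L/2$ for $\ell\ge L/2$ and $\sum_{0\le i\le L/2}\alpha^{2i}\ge\Lambda_L/2$. The bound on $A=S_L/\Delta$ follows.
\end{proof}

\subsection{Approximation in the kernel space}\label{sec:kernel}

We now transfer the strip estimate to the kernel. Conjugating an operator by a weight to obtain decay is the device of Combes and Thomas \cite{ct}. The link between fractional powers of a kernel operator and approximation error is standard \cite{sz}. The first inequality in the next proof is the multiplier bound for linear functions on the Drury--Arveson space \cite{arveson}.

Fix distinct points $x_1,\dots,x_N\in\Ball$ and positive weights $\mu_i$ with sum one. Define
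\[
G=\big(\sqrt{\mu_i\mu_j}\,K(x_i,x_j)\big)_{i,j},\qquad
M_h=\operatorname{diag}\big(h(x_1),\dots,h(x_N)\big),\qquad
\Gamma_\theta(h)=G^{-\theta}M_hG^\theta.
\]
The map $\Gamma_\theta$ is linear, $\Gamma_\theta(1)=I$, and $\Gamma_\theta(\tanh\circ h)=\tanh\Gamma_\theta(h)$ for real-valued $h$.

\begin{lemma}[Conjugated linear functions]\label{lem:linear}
If $h(x)=\langle u,x\rangle$ and $0\le\theta\le1/2$, then $\|\im\Gamma_\theta(h)\|\le3\theta\|u\|_2$.
\end{lemma}

\begin{proof}
Assume $\|u\|_2=1$. The kernel
\[
\big(2-h(x)h(x')\big)K(x,x')=2+\big\langle x,(I-uu^\top)x'\big\rangle K(x,x')
\]
is positive semidefinite by the Schur product theorem. Thus $2G\succeq M_hGM_h$, that is, $\|\Gamma_{1/2}(h)\|\le\sqrt2$.

The function $z\mapsto\Gamma_z(h)$ is entire. Its norm depends only on the real part of $z$, because imaginary powers of $G$ are unitary. Also $\Gamma_\theta(h)^*=\Gamma_{-\theta}(h)$ for real $\theta$. The three lines theorem therefore gives $\|\Gamma_z(h)\|\le\sqrt2$ whenever $|\operatorname{Re}z|\le1/2$. The function $(\Gamma_z(h)-\Gamma_{-z}(h))/(2i)$ vanishes at zero and has norm at most $\sqrt2$ on $|z|\le1/2$. At $z=\theta$ it equals $\im\Gamma_\theta(h)$, which has norm at most $2\sqrt2\,\theta$ by the Schwarz lemma.
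\end{proof}

\begin{theorem}[Uniform approximation]\label{thm:approx}
Let $D\ge\max\{1,\Delta\}$. For every $f\in\F$ and $\eta\in(0,1]$ there is $\hat f\in\mathcal H$ with
\[
\sup_{x\in\Ball}|f(x)-\hat f(x)|\le\eta,\qquad\|\hat f\|_K\le R:=(2/\eta)^{6D}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The conjugated network.}
Fix points and weights as above. Let $\theta=1/(12D)$, and let $z_\ell$ be as in Lemma~\ref{lem:strip} with $s=3\theta$. We show by induction that every $h\in\Neu_\ell$ satisfies
\[
\|\im\Gamma_\theta(h)\|\le\tan z_\ell,\qquad\|\Gamma_\theta(h)\|\le2.
\]
This is trivial for $\ell=0$. For $\ell\ge1$, write $h=\tanh\circ h_0$ with $h_0=b+\langle u,\cdot\rangle+\sum_{j\ge1}w_jh_j$. The bias contributes a Hermitian matrix. Lemma~\ref{lem:linear} and the induction hypothesis give
\[
\|\im\Gamma_\theta(h_0)\|\le B_\ell s+a_\ell\tan z_{\ell-1}=z_\ell.
\]
Both bounds now follow from Lemma~\ref{lem:matrix} and $\tan z_\ell\le3/8$. Consequently $\|\Gamma_\theta(f)\|\le2$.

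\textbf{Step 2: Approximation in mean square.}
Let $v_0=(\sqrt{\mu_i})_i$, a unit vector. Since $K-1$ is a positive semidefinite kernel, $G\succeq v_0v_0^\top$. Testing this on $G^{-1}v_0$ gives $v_0^\top G^{-1}v_0\le1$. By Jensen's inequality, $\|G^{-\theta}v_0\|_2^2\le(v_0^\top G^{-1}v_0)^{2\theta}\le1$. The vector $v=M_fv_0$ therefore satisfies
\[
\|v\|_2\le1,\qquad\|G^{-\theta}v\|_2=\|\Gamma_\theta(f)G^{-\theta}v_0\|_2\le2.
\]
Let $P$ be the spectral projection of $G$ onto the eigenvalues that are at least $\lambda=(\eta/2)^{1/\theta}$. Put $\beta=G^{-1}Pv$ and $\hat f=\sum_j\beta_j\sqrt{\mu_j}\,K(\cdot,x_j)$. Then $(\sqrt{\mu_i}\hat f(x_i))_i=Pv$, so
\[
\sum_i\mu_i\big(f(x_i)-\hat f(x_i)\big)^2=\|(I-P)v\|_2^2\le4\lambda^{2\theta}=\eta^2,
\qquad
\|\hat f\|_K^2=\beta^\top G\beta\le\lambda^{-1}=R^2.
\]

\textbf{Step 3: Uniformity.}
Step~2 applies to every probability vector $\mu$ after deleting the points of weight zero. The weighted squared error is linear in $\mu$ and convex in $(\hat f(x_i))_i$. For $\|\hat f\|_K\le R$, the latter vector ranges over a compact convex set. By the minimax theorem, one $\hat f$ in this ball satisfies $|f(x_i)-\hat f(x_i)|\le\eta$ for all $i$. The weakly closed sets $\{\hat f:\|\hat f\|_K\le R,\ |f(x)-\hat f(x)|\le\eta\}$, indexed by $x\in\Ball$, thus have the finite intersection property. The ball is weakly compact, so they have a common element.
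\end{proof}

At gain one, $\Delta$ grows with the depth. The next lemma reduces the gain at a cost that does not.

\begin{lemma}[Reducing the gain]\label{lem:reduce}
Let $0<\delta\le1$, $0<a'\le1$ and $a'\le a\le a'+\delta^2/16$. Every $f\in\F(a)$ is within uniform distance $\delta$ of some $f'\in\F(a')$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:invariant}
|z-z'|\le\delta\quad\Longrightarrow\quad|a\tanh z-a'\tanh z'|\le\delta.
\end{equation}
Let $I$ be a closed interval of length $\delta$ containing $z$ and $z'$. By symmetry, assume that $r=\max_{t\in I}|t|\ge\delta/2$ is its right endpoint. Put $M=\tanh r$, so $M\ge3\delta/8$. For $v\in[0,1]$, monotonicity and concavity give $\tanh(r-v\delta/2)\ge\tanh((1-v)r)\ge(1-v)M$. Hence $\int_I\tanh^2\ge M^2\delta/6\ge M\delta^2/16$, and
\[
|a\tanh z-a'\tanh z'|\le|\tanh z-\tanh z'|+(a-a')M\le\int_I(1-\tanh^2)+\frac{M\delta^2}{16}\le\delta.
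\]
Now multiply all hidden weights $w_j$ in \eqref{eq:neuron} by $a'/a$. The old and new preactivations of a neuron differ by $\sum_j(w_j/a)(ah_j-a'h_j')$, where $h_j'$ are the modified neurons. By \eqref{eq:invariant} and induction, all these differences are at most $\delta$ in absolute value. The same then holds for the neurons and for the output.
\end{proof}

\subsection{Construction of hard networks}\label{sec:hard}

Correlation with parities is a known source of hardness in agnostic learning \cite{kkms}. We extract it from Lemma~\ref{lem:coeff} through a formula of Marchaud type \cite{marchaud}, which expresses a derivative as an integral of finite differences.

\begin{lemma}[Correlation with parity]\label{lem:parity}
Let $j\ge5$ and $n$ be odd, with $2j\le n\le4^{j-2}$. For $\zeta$ uniform on $\{\pm1\}^n$, put
\[
\Phi(\omega)=\E\big[\zeta_1\cdots\zeta_n\,\gamma\big(\omega(\zeta_1+\dots+\zeta_n)\big)\big].
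\]
Then $|\Phi(\omega)|\ge e^{-12j}$ for some $0<\omega\le34/j$.
\end{lemma}

\begin{proof}
\textbf{Step 1: An integral formula.}
Since $\gamma'$ is even and Schwartz, $\gamma(t)=\int_0^\infty\rho(\xi)\xi^{-1}\sin(\xi t)\,d\xi$ with $\rho$ bounded and rapidly decreasing. From $\E[\zeta_1e^{iv\zeta_1}]=i\sin v$ and the oddness of $n$, we get $\Phi(\omega)=\pm\int_0^\infty\rho(\xi)\xi^{-1}\sin^n(\omega\xi)\,d\xi$. As $0<j<n$, Fubini's theorem applies and gives
\[
\Big|\int_0^\infty\frac{\Phi(\omega)}{\omega^{j+1}}\,d\omega\Big|
=\Big|W\int_0^\infty\rho(\xi)\xi^{j-1}d\xi\Big|
=|W\gamma^{(j)}(0)|,
\qquad W=\int_0^\infty\frac{\sin^nv}{v^{j+1}}\,dv.
\]
The contributions of the intervals $[k\pi,(k+1)\pi]$ to $W$ alternate in sign and decrease in size, and the second is at most half the first. Using the Wallis bound $\int_0^{\pi/2}\sin^nv\,dv\ge n^{-1/2}$ and $j\ge5$, we find
\[
W\ge\tfrac12(2/\pi)^{j+1}n^{-1/2}\ge2^{-j}n^{-1/2}.
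\]
Put $U=(j/34)^j$. Item~3 of Lemma~\ref{lem:coeff}, $j!\ge(j/e)^j$ and $\sqrt n\le2^j/4$ yield
\begin{equation}\label{eq:total}
\int_0^\infty\frac{|\Phi(\omega)|}{\omega^{j+1}}\,d\omega\ge\Big(\frac j{17}\Big)^jn^{-1/2}\ge4U.
\end{equation}

\textbf{Step 2: Small and large steps.}
We have $\E[\zeta_1\gamma(t+\omega\zeta_1)]=\frac12\int_{-\omega}^\omega\gamma'(t+v)\,dv$. Applying this to $k\le n$ coordinates gives $|\Phi(\omega)|\le\omega^k\sup_\R|\gamma^{(k)}|$. With $k=2j$ and $k=1$, Lemma~\ref{lem:coeff} shows that
\[
|\Phi(\omega)|\le(8j\omega)^{2j},\qquad|\Phi(\omega)|\le\omega.
\]
Let $\omega_0=1/(2176j)$ and $\omega_1=34/j$. The interval $(0,\omega_0)$ contributes at most $(64j^2\omega_0)^j=U$ to \eqref{eq:total}. The interval $(\omega_1,\infty)$ contributes at most $\omega_1^{1-j}/(j-1)\le2U$. Hence $[\omega_0,\omega_1]$ contributes at least $U$, and
\[
\max_{[\omega_0,\omega_1]}|\Phi|\ge U\omega_0^j=73984^{-j}\ge e^{-12j}.\qedhere
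\]
\end{proof}

For $a>1$, let $x_\star$ be the positive solution of $\tanh(ax_\star)=x_\star$. The next construction uses two devices from the sampling lower bounds of Grohs and Tr\"odler \cite{gt}: an even bump formed from two shifted $\tanh$ units, and amplification towards $\pm x_\star$ by iteration. As noted there, $\tanh t\ge t/\sqrt{1+t^2}$ for $t\ge0$ implies $x_\star\ge\sqrt{1-a^{-2}}$. We tune the weights so that the output takes exactly two values, since otherwise its low-order digits could reveal the computation.

\begin{lemma}[Exact Boolean gates]\label{lem:circuit}
Fix $a>1$ and $0<r<x_\star$. Let $F\colon\{\pm1\}^d\to\{\pm1\}$ be computed by $N$ binary NAND gates in depth $H$. There is a layered network $f$ of gain $a$, width $O(N+d)$ and depth $O_{a,r}(1+H+\ln d)$ such that $f(\zeta/\sqrt d)=rF(\zeta)$ for all $\zeta\in\{\pm1\}^d$.
\end{lemma}

\begin{proof}
\textbf{Amplification.}
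Let $\kappa=\tanh(ar)/r>1$. By concavity, $\tanh(at)\ge\kappa t$ on $[0,r]$. Given a signal $\pm t$ with $0<t\le1$, apply neurons with weight $a$ and no bias as long as the resulting amplitude is below $r$. Each step multiplies the amplitude by at least $\kappa$. After $O_{a,r}(1+\ln(1/t))$ steps, the amplitude $t'$ satisfies $\tanh(at')\ge r$. One more neuron, with weight $\operatorname{artanh}(r)/t'\le a$, produces exactly $\pm r$. This converts the first-layer values $\tanh(\zeta_i/\sqrt d)$ into $r\zeta_i$. It also shows that one neuron can copy $\pm r$ to the next layer.

\textbf{Gates.}
Let $+r$ represent true. For signals $h_1,h_2\in\{\pm r\}$, put $v=(h_1+h_2+r)/2$. Then $v=3r/2$ if both are true, and $|v|=r/2$ otherwise. The function
\[
\Psi(v)=\frac{\tanh(v+1)-\tanh(v-1)}2=\frac{\sinh2}{\cosh2v+\cosh2}
\]
is even and strictly decreasing in $|v|$. Hence $\tanh\big(\Psi(v)-\frac12\Psi(r/2)-\frac12\Psi(3r/2)\big)$ encodes the NAND of the two signals as $\pm t$, for some $t>0$ depending only on $r$. This takes three neurons in two layers, each with weights of $\ell^1$ norm one. Amplify the result to $\pm r$, and simulate the circuit level by level.
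\end{proof}

\subsection{Completing the proofs}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The algorithm.}
Let $R=(4/\e)^{6D}$. By Theorem~\ref{thm:approx}, the least error in the ball of radius $R$ in $\mathcal H$ is at most $\err(f)+\e/2$ for every $f$ in any class with exponent at most $D$. The loss $h\mapsto|h(x)-y|$ is convex and $\sqrt2$-Lipschitz on $\mathcal H$. For such losses, the average of $m$ iterates of projected stochastic subgradient descent on this ball has expected suboptimality at most $\sqrt2R/\sqrt m$ \cite[Chapter~14]{ssbd}. Take $m=\lceil72R^2/\e^2\rceil\le(4/\e)^{16D}$. By Markov's inequality, the suboptimality is at most $\e/2$ with probability at least $2/3$. Every iterate is a combination of the functions $K(\cdot,x)$ at the sampled points, so the running time is $O(m^2d)$.

\textbf{The hard family.}
Assume \eqref{eq:regime}, and let $j$ be the largest odd integer with $Ae^{-12j}\ge4\e$. Since $A\ge\e^{1/2}\Delta^{12}$ and $\ln(1/\e)\ge24\ln\Delta$,
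\[
j\ge\frac{\ln(A/\e)}{12}-3\ge\frac{\ln(1/\e)}{24}+\ln\Delta-3\ge\max\Big\{\frac{\ln(1/\e)}{24},\ \log_2\Delta\Big\}.
\]
Let $n$ be the largest odd integer with $n\le j\Delta/50$. Then $n\ge j\Delta/60\ge2j$ and $n\le4^j/50$, so Lemma~\ref{lem:parity} provides a step $\omega$. Moreover, $j\le\ln(1/\e)/12$, and therefore
\begin{equation}\label{eq:n}
2n\le d,\qquad n\ge\frac{\Delta\ln(1/\e)}{1440},\qquad2^n\ge\e^{-\Delta/2100}\ge4\max\big\{\e^{-2},\e^{-\Delta/3000}\big\}.
\end{equation}
Let $\zeta$ be uniform on $\{\pm1\}^{2n}$ and let $x=\zeta/\sqrt{2n}$, padded with zeros. For a set $J$ of $n$ coordinates, put $\chi_J=\prod_{i\in J}\zeta_i$ and $u_J=(\omega\sqrt{2n}/\Delta)\mathbf 1_J$. Then $\|u_J\|_2=\sqrt2\,n\omega/\Delta\le1$, so
\[
g_{\ell_\star}(\langle u_J,x\rangle)=A\gamma\Big(\omega\sum_{i\in J}\zeta_i\Big)
\]
is realized by a member of $\Neu_{\ell_\star}$. After a choice of sign, we obtain $f_J\in\F$ with $\E[f_J\chi_J]\ge Ae^{-12j}\ge4\e$.

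\textbf{Statistical queries.}
We use the counting argument for parities \cite{kearns}. There are at least $2^n$ sets $J$. For the labels $y=\chi_J$, let the oracle answer a query $\psi$ by its \emph{null value} $\E[\psi(x,1)+\psi(x,-1)]/2$ whenever this is permitted, and by its true value otherwise. The two values differ by $\E[\chi_J(\psi(x,1)-\psi(x,-1))]/2$. By Parseval's identity, the null value is permitted for all but at most $\tau^{-2}$ sets $J$.

Fix the randomness of the algorithm, answer all queries by their null values, and let $h$ be the output. At most $\e^{-2}$ sets satisfy $\E[h\chi_J]>\e$. If $q/\tau^2<\e^{-\Delta/3000}$, then \eqref{eq:n} shows that, for at least half of the sets $J$, the algorithm returns $h$ and
\[
\err(h)\ge1-\e\ge\err(f_J)+3\e.
\]
Averaging over the randomness, some $J$ has failure probability at least $1/2$. This proves item~2.

\textbf{Noisy parities.}
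Given labelled examples on $n$ bits, try each guess $k\in\{0,\dots,n\}$ for the size of the parity. Append $n$ uniform bits, multiply the label by the first $n-k$ of them, scale the input as above, and run the learner. For a noisy parity and the correct guess, the new label is some $\chi_J$ with noise rate $1/4$. Then $\E[yf_J]\ge2\e$, so with probability at least $2/3$ the learner returns $h$ with $\E[yh]\ge\e$. For independent labels, $\E[yh]=0$ for every $h$. Repeating each run $O(\log n)$ times and estimating $\E[yh]$ on $O(\e^{-2}\log n)$ fresh examples distinguishes the two cases. This proves item~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textbf{Gain below one.}
By Claim~\ref{cl:values}, every dense budget of gain $a$ has $\Delta\le(1-a)^{-3/2}$. For sufficiently large $L$, it also has $\Delta\ge(1-a)^{-3/2}/5$. Items~1 and~2 of Theorem~\ref{thm:main} give the two bounds.

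\textbf{Algorithms at and above one.}
Suppose that $1\le a\le1+\e^2/128$, which holds if $a\ge1$ and $\e\ge12\sqrt{a-1}$. Apply Lemma~\ref{lem:reduce} with $\delta=\e/2$ and $a'=1-\e^2/128$. It then suffices to learn $\F(a')$ to accuracy $\e/2$, and $(1-a')^{-3/2}=O(\e^{-3})$.

\textbf{Hardness at one.}
For $a=1$, Claim~\ref{cl:values} gives $L^{3/2}/4\le\Delta\le L^{3/2}$ and $A^2\Delta^{-24}\ge L^{-37}$. Apply item~2 of Theorem~\ref{thm:main} with $L=\lfloor\e^{-1/37}\rfloor$.

\textbf{Hardness above one.}
Choose a rational $r$ with $\e<r<x_\star$. If one-way functions exist, there are pseudorandom functions $F\colon\{\pm1\}^d\to\{\pm1\}$ with circuits of polynomial size \cite{ggm,hill}. That is, no polynomial-time oracle algorithm distinguishes them from uniformly random functions with nonnegligible advantage. By Lemma~\ref{lem:circuit}, the examples $(\zeta/\sqrt d,\,rF(\zeta))$ with $\zeta$ uniform are labelled exactly by a network in $\F(a)$ of polynomial size. An efficient learner would thus return $h$ with $\err(h)\le\e$ with probability at least $2/3$.

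If $F$ is uniformly random, then $d$ fresh inputs are distinct and unseen with probability $1-o(1)$. Their labels are independent of $h$, and each has expected loss at least $r$, because $|h-r|+|h+r|\ge2r$. By Hoeffding's inequality, comparing the average loss on these inputs with $(\e+r)/2$ distinguishes the two cases, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
By Claim~\ref{cl:values}, both budgets have $\Delta=\Theta_a(a^L)$ and $A=\Omega_a(1)$. In the first case $\Delta\ln(4/\e)=O_a(\ln d)$, and item~1 of Theorem~\ref{thm:main} applies. In the second case the class contains the class of depth $\lceil\log_a\ln d\rceil$. The latter has $\Delta=\Theta_a(\ln d)$ and satisfies \eqref{eq:regime} for large $d$, so item~2 applies.
\end{proof}

\end{document}
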